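\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[linesnumbered,ruled]{algorithm2e}
\SetKwInput{KwInit}{Initialize}
\SetKwBlock{Loop}{loop}{end}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Distributed Learning Dynamics for Stable Roommates:\\ Expected Polynomial Time under Strict Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stable roommates problem, agents with strict preferences form pairs, utility is not transferable, and a core solution is a stable matching. Letting random blocking pairs form leads to a stable matching whenever one exists, but it can take exponential time even in two-sided markets. We give distributed learning dynamics that take expected polynomial time. An agent's state is one integer, its aspiration. In each round, one agent asks at most one yes-or-no question and moves its aspiration by at most one rank. Suppose that there are $m$ possible bilateral contracts and that the proposer and contract are drawn uniformly from the $2m$ possibilities. If a stable matching exists, then from any initial aspirations the dynamics stop at one within $8m^3$ expected rounds, and the order $m^3$ is attained. If none exists and each pair shares at most one contract, the dynamics settle on a stable partition within $O(m^5)$ expected rounds, after which only the members of its odd rings keep moving. No dissolution messages are needed, and both bounds keep their order when exchanges are lost independently with a fixed probability below one. We also treat agents with capacities, provided that a stable outcome exists, and approximate stability in two-sided markets with nonlinear transfers.
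\end{abstract}

\section{INTRODUCTION}
Many agreements among self-interested agents involve only two parties. Workers join firms, devices share channels, and robots team up for tasks. Often the agents cannot freely compensate each other, and often they do not fall into two sides. The core of such a game consists of its stable matchings \cite{GS}. For the core to serve as a prediction or a design goal, agents with local information should be able to reach it in a reasonable time.

The authors in \cite{HS} introduce the Coalition Proposal algorithm for Transferable Utility (TU) games. A randomly activated agent raises its aspiration by one step after a successful proposal and, if it has no coalition, lowers it by one step after a failed one. On a suitable grid, these dynamics almost surely reach a core solution whenever one exists. The proof exhibits one favorable sequence of proposals, so it gives no polynomial bound on the time. It also relies on transferable utility and on the delivery of the messages that announce dissolved coalitions. Related dynamics converge almost surely in two-sided markets with general utilities \cite{BLMA} and in bipartite $B$-matchings \cite{HSB}.

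Without transfers, the standard dynamics repeatedly match a random blocking pair. They converge almost surely in two-sided markets \cite{RV} and in roommates problems that have a stable matching \cite{DMX}, and \cite{ILM} treats those that have none. However, the authors in \cite{Ack} show that random better and best replies can take exponential time in two-sided markets; see also \cite{Rud}. The known polynomial procedures use more coordination. Deferred acceptance \cite{GS} needs a designated proposing side and a prescribed start. The self-stabilizing protocol in \cite{Lav} allows any start, but uses the two sides and coordinated phases. The roommates algorithms in \cite{Irv} and \cite{Tan} are centrally sequenced. Polynomial bounds for aspiration and price dynamics appear in \cite{Pra}, \cite{LP}, and \cite{AKLV}, all for two-sided TU markets.

We show that a change in the concession rule of \cite{HS} gives expected polynomial time in games of pairs with strict preferences. In our dynamics, an agent concedes only when it is refused the contract that exactly meets its aspiration. All agents follow the same rule, start anywhere, and keep no record of partners, sides, or phases. If a stable matching exists, the dynamics stop at one (Theorem~\ref{t1}). If each pair shares at most one contract, they find a stable partition in the sense of \cite{Tan} whether or not a stable matching exists (Theorem~\ref{t2}). We know of no earlier uncoordinated dynamics with a polynomial guarantee for all solvable roommates problems.

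Unlike \cite{HS}, we allow only coalitions of size two. Some restriction is necessary, because deciding whether a stable partition into triples exists is NP-complete \cite{NH}. Hence, unless $\mathrm{NP}=\mathrm{RP}$, no efficiently simulable dynamics have the same guarantee for triples.

Our proof starts from the idea in \cite{HS} of tracking the $1$-norm distance to a fixed core solution. There, it suffices to find one move that shortens the distance. Here, we show that at least half of the available moves do. This count is related to the nonexpansive networks used for stable matching in \cite{Sub} and \cite{Fed}. The passage from such a count to a quadratic number of moves is the random walk argument given for 2-satisfiability in \cite{Pap}. Aspirations play the role of the market-clearing cutoffs in \cite{AL}.

Section II defines matching games, and Section III describes the Pair Proposal algorithm. Section IV proves the convergence bounds and extends them to capacities and transfers. Section V shows that the bound of Theorem~\ref{t1} has the right order and that the original concession rule can take exponential time. Section VI concludes.

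\section{MATCHING GAMES}
This section fixes the model and recalls the one structural result that we need.

\begin{definition}
A \textbf{matching game} consists of agents $N=\{1,\dots,n\}$ and a set $E$ of $m$ \textbf{contracts}, each between two distinct agents. A pair may share several contracts. Agent $i$ is a party to the contracts in $E_i$, where $d_i=|E_i|\geq1$, and orders them by a bijection $r_i:E_i\to\{1,\dots,d_i\}$. A higher \textbf{rank} is better, and being alone has rank $0$. The game is \textbf{simple} if each pair shares at most one contract.
\end{definition}

Thus, preferences are strict throughout, and contracts that are unacceptable to a party are left out of $E$.

\begin{definition}
A \textbf{matching} $\mu\subseteq E$ contains at most one contract of each agent. Its \textbf{payoff vector} $\mathbf{x}$ gives each agent the rank of its contract in $\mu$, or $0$ if it has none. A contract $e$ between $i$ and $j$ \textbf{blocks} a vector $\mathbf{x}$ if $r_i(e)>x_i$ and $r_j(e)>x_j$. A matching is \textbf{stable} if no contract blocks its payoff vector.
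\end{definition}

\begin{definition}
A \textbf{partition} is a permutation $\sigma$ of $N$ together with a contract $c_i$ between $i$ and $\sigma(i)$ for each $i\neq\sigma(i)$. For such $i$, let
\[
h_i=r_i(c_i),\qquad l_i=r_i(c_{\sigma^{-1}(i)}),
\]
and let $l_i=h_i=0$ for fixed points. Each cycle of $\sigma$ must be a fixed point, a \textbf{pair} with $c_i=c_{\sigma(i)}$, or a \textbf{ring}, which has odd length at least three and $l_i<h_i$ for all its members. The partition is \textbf{stable} if no contract blocks $\mathbf{l}$. Its \textbf{box} is the set of integer vectors $\mathbf{a}$ with $l_i\leq a_i\leq h_i$ for all $i$.
\end{definition}

The stable partitions without rings are exactly the stable matchings.

\begin{proposition}[Tan \cite{Tan}]
\label{p:tan}
Every simple matching game has a stable partition, and all its stable partitions have the same rings.
\end{proposition}

The definition in \cite{Tan} also permits longer even cycles. Splitting these into pairs does not lower $\mathbf{l}$, so it preserves stability.

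\section{PAIR PROPOSAL ALGORITHM}
Agent $i$ holds an \textbf{aspiration} $a_i\in\{0,\dots,d_i\}$. If $a_i>0$, its \textbf{target} is the contract that it ranks $a_i$. A round of Algorithm 1 has the following steps.

\begin{enumerate}
\item A randomly activated agent draws one of its contracts uniformly. If the contract meets its aspiration, it proposes the contract to the other party.
\item The other party answers yes if the contract meets its own aspiration, and no otherwise.
\item After a yes for a contract above its aspiration, the proposer moves up one rank. After a no for its target, it moves down one rank.
\end{enumerate}

In every other case, including the loss of the question or the answer, nothing changes.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{Pair Proposal Algorithm}
\KwInit{any $a_i\in\{0,\dots,d_i\}$ for each $i\in N$.}
\Loop{
Activate a random agent $i$.\\
Agent $i$ draws $e\in E_i$ uniformly; let $j$ be the other party.\\
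\If{$r_i(e)\geq a_i$ \textnormal{and the exchange with} $j$ \textnormal{is delivered}}{
\uIf{$r_i(e)>a_i$ \textnormal{and} $r_j(e)\geq a_j$}{$a_i\leftarrow a_i+1$}
\ElseIf{$r_i(e)=a_i$ \textnormal{and} $r_j(e)<a_j$}{$a_i\leftarrow a_i-1$}
}
}
\end{algorithm}

The test for a raise is that of \cite{HS}, written in ranks. The test for a concession is different. It does not require an agent to know whether it is matched, so no dissolution messages are sent.

\section{ANALYSIS OF THE PAIR PROPOSAL ALGORITHM}
We first identify the absorbing states and then bound the time needed to reach them.

\begin{definition}
The \textbf{state} is the aspiration vector $\mathbf{a}$. A contract $e$ between $i$ and $j$ is \textbf{feasible} if $r_i(e)\geq a_i$ and $r_j(e)\geq a_j$. It is \textbf{signed} if both hold with equality. For each agent $i$,
\begin{itemize}
\item $f_i$ is the number of feasible contracts in $E_i$;
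\item $U_i$ is the number of those with $r_i(e)>a_i$;
\item $D_i=1$ if $a_i>0$ and the target of $i$ is infeasible, and $D_i=0$ otherwise.
\end{itemize}
We say that $i$ has $U_i$ raising \textbf{moves} and $D_i$ conceding moves. For $S\subseteq N$, we write $f(S)$, $U(S)$, and $D(S)$ for the sums over $S$.
\end{definition}

The signed contracts always form a matching. A feasible contract of $i$ is either its target or is counted by $U_i$. Hence,
\begin{equation}
\label{e:net}
U_i-D_i\geq f_i-1,\quad\text{with equality if }a_i>0.
\end{equation}

\begin{proposition}
\label{p:abs}
A state has no moves if and only if it is the payoff vector of a stable matching. The signed contracts then form that matching.
\end{proposition}
\begin{proof}
Suppose that there are no moves. If $a_i>0$, the target of $i$ is feasible. Its other party $j$ has $U_j=0$, so it is signed. Thus, $\mathbf{a}$ is the payoff vector of the signed contracts. No contract blocks $\mathbf{a}$, since it would give a raising move.

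Conversely, let $\mathbf{a}$ be the payoff vector of a stable matching $\mu$. All targets belong to $\mu$ and are feasible. A feasible contract $e$ with $r_i(e)>a_i$ would lie outside $\mu$, so it would not be the target of its other party $j$. Then $r_j(e)>a_j$, and $e$ would block $\mathbf{a}$.
\end{proof}

\subsection{Convergence Cases}
Agents may differ in how often they act and in how often their exchanges are lost.

\begin{assumption}
\label{a:1}
Activations, draws, and losses are independent of the past. For each agent $i$, there is $p_i>0$ such that, in every round and for every $e\in E_i$, the probability that $i$ is activated, draws $e$, and suffers no loss is $p_i$.
\end{assumption}

In one round, therefore, $a_i$ rises with probability $p_iU_i$ and falls with probability $p_iD_i$. Define
\[
\bar p=\max_i p_i,\qquad M=\sum_{i\in N}\frac{d_i}{p_i},\qquad T=\bar pM^2.
\]
In the \textbf{uniform case}, all $2m$ choices of $(i,e)$ are equally likely and each exchange is lost with probability $\lambda<1$. Then $p_i=(1-\lambda)/(2m)$, and
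\[
M=\frac{4m^2}{1-\lambda},\qquad T=\frac{8m^3}{1-\lambda}.
\]
If the agents are instead activated uniformly, as in \cite{HS}, then $p_i=(1-\lambda)/(nd_i)$, and $M$ and $T$ are again polynomial.

\subsubsection{Games with a stable matching}
\begin{thm}
\label{t1}
Consider a matching game that has a stable matching. Under Assumption~\ref{a:1} and from any initial state, the Pair Proposal algorithm is absorbed at a stable matching within $T$ expected rounds. The expected number of aspiration changes is at most $(\bar pM)^2$. In the uniform case, these bounds are $8m^3/(1-\lambda)$ and $4m^2$.
\end{thm}

\subsubsection{Games that may have no stable matching}
\begin{thm}
\label{t2}
Consider any simple matching game. Under Assumption~\ref{a:1} and from any initial state, the Pair Proposal algorithm enters the box of a stable partition within $T+(T+1)M$ expected rounds, which is $O(m^5/(1-\lambda)^2)$ in the uniform case. It never leaves this box, so the pairs of the partition stay signed. With probability one, the agents that change their aspirations infinitely often are exactly the ring members.
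\end{thm}

The next three subsections prove these theorems.

\subsection{Inward and Outward Moves}
\begin{definition}
Given integers $0\leq l_i\leq h_i\leq d_i$ for each $i$, a move of agent $i$ is \textbf{inward} if it decreases the distance from $a_i$ to $[l_i,h_i]$, and \textbf{outward} if it increases that distance. A state with neither kind of move is \textbf{quiet}. The \textbf{high} and \textbf{low} sets are
\[
H=\{i:a_i>h_i\},\qquad L=\{i:a_i<l_i\}.
\]
\end{definition}

In this subsection, $\mathbf{l}$ and $\mathbf{h}$ come from a fixed stable partition $\sigma$. The agents do not know this partition.

\begin{proposition}
\label{p:cross}
If a contract $e$ between $i$ and $j$ is feasible and $r_i(e)>h_i$, then $r_j(e)<l_j$ and $j\in L$.
\end{proposition}
\begin{proof}
Since $r_i(e)>l_i$, stability gives $r_j(e)\leq l_j$. Equality would mean that $e=c_{\sigma^{-1}(j)}$. Then $i=\sigma^{-1}(j)$ and $r_i(e)=h_i$, a contradiction. Hence, $a_j\leq r_j(e)<l_j$.
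\end{proof}

\begin{proposition}
\label{p:count}
Every state has at least as many inward moves as outward moves.
\end{proposition}
\begin{proof}
Let
\[
X=\sum_{i:\,a_i\geq h_i}U_i,\qquad Y=\sum_{j:\,a_j=l_j}D_j.
\]
There are $X+Y+D(L)$ outward moves and $U(L)+D(H)$ inward moves. We bound $f(L)$ from below by counting two disjoint families of pairs $(j,e)$ with $j\in L$ and $e\in E_j$ feasible.

First, count the pairs $(i,e)$ with $e$ feasible and $r_i(e)>h_i$. The outward raises give $X$ such pairs. The feasible targets of high agents give $|H|-D(H)$ others. By Proposition~\ref{p:cross}, passing to the other party turns these into $X+|H|-D(H)$ distinct pairs $(j,e)$ with $j\in L$ and $r_j(e)<l_j$.

Second, consider the agents $j$ with $l_j\geq1$ and $a_j\leq l_j$. These include all of $L$. The contract that such an agent ranks $l_j$ is $c_{\sigma^{-1}(j)}$, and it is infeasible exactly when $\sigma^{-1}(j)\in H$. This occurs for at most $|H|$ agents, of which $Y$ have $a_j=l_j$. Thus, at least $|L|-(|H|-Y)$ low agents $j$ have a feasible contract with $r_j(e)=l_j$.

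Adding the two counts gives
\[
f(L)\geq X+Y-D(H)+|L|.
\]
From (\ref{e:net}), $U(L)-D(L)\geq f(L)-|L|$. Consequently,
\[
U(L)+D(H)\geq X+Y+D(L).\qedhere
\]
\end{proof}

\subsection{The Random Walk Bound}
We state the next proposition for any intervals and any move counts, so that it also applies to capacities.

\begin{proposition}
\label{p:walk}
Consider a Markov chain on $\prod_i\{0,\dots,d_i\}$ that changes at most one coordinate per round, raising $a_i$ by one with probability $p_iU_i$ and lowering it by one with probability $p_iD_i$. Suppose that every state has at least as many inward as outward moves. Then, over the infinite horizon, the expected number of rounds that begin in a non-quiet state is at most $T$. The expected number of inward and outward moves made is at most $(\bar pM)^2$.
\end{proposition}
\begin{proof}
Let
\[
\Phi(\mathbf{a})=\sum_{i\in N}\frac{\operatorname{dist}(a_i,[l_i,h_i])}{p_i},
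\]
so $0\leq\Phi\leq M$. Write $\Phi_t$ for its value at the state $\mathbf{a}^t$ reached after $t$ rounds, and let $\Delta_t=\Phi_{t+1}-\Phi_t$.

An inward or outward move of $i$ has probability $p_i$ and changes $\Phi$ by $1/p_i$ in absolute value. Hence, $\mathbb{E}[\Delta_t\mid\mathbf{a}^t]$ is the number of outward moves minus the number of inward moves, which is at most zero. For $Z_t=(M-\Phi_t)^2$, we have
\[
Z_{t+1}-Z_t=-2(M-\Phi_t)\Delta_t+\Delta_t^2,
\]
and so $\mathbb{E}[Z_{t+1}-Z_t]\geq\mathbb{E}[\Delta_t^2]$. Since $0\leq Z_t\leq M^2$,
\[
\sum_{t\geq0}\mathbb{E}[\Delta_t^2]\leq M^2.
\]
In a non-quiet state, $\mathbb{E}[\Delta_t^2\mid\mathbf{a}^t]\geq1/\bar p$, which gives the first bound. Whenever an inward or outward move is made, $\Delta_t^2\geq1/\bar p^{\,2}$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Take any stable matching as the partition $\sigma$. Each interval $[l_i,h_i]$ is a single point, so every move is inward or outward. By Proposition~\ref{p:abs}, the quiet states are exactly the payoff vectors of stable matchings, and they are absorbing. Propositions~\ref{p:count} and~\ref{p:walk} give the bounds.
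\end{proof}

Note that the matching reached need not be the one used to measure the distance.

\subsection{Quiet States}
When $\sigma$ has rings, their members can move inside their intervals without changing $\Phi$. We now bound the time spent in this way.

In a quiet state, the agents in $H\cup L$ and the agents outside the rings have no moves, and no agent can leave its interval. Therefore, along a run of consecutive quiet states, the sets $H$ and $L$ are constant, and only ring members outside $H\cup L$ move.

\begin{proposition}
\label{p:quiet}
In a state that is quiet for a stable partition $\sigma$,
\begin{enumerate}
\item[(i)] $\sigma(H)=L$, and signed contracts match $H$ one-to-one with $L$;
\item[(ii)] every other feasible contract is $c_i$ for some $i$ with $i,\sigma(i)\notin H\cup L$ and $a_{\sigma(i)}=l_{\sigma(i)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each $j\in L$ has $U_j=0$, so $c_{\sigma^{-1}(j)}$ is infeasible. Hence, $\sigma^{-1}(L)\subseteq H$. Each $i\in H$ has $D_i=0$, so its target is feasible. By Proposition~\ref{p:cross}, the other party $j$ is low, and $U_j=0$ shows that the contract is signed. Signed contracts are disjoint, so $|H|\leq|L|$. These facts give (i).

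The agents in $H\cup L$ have no raising moves, so they have no other feasible contracts. Any other feasible contract $e$ therefore joins agents $i$ and $j$ outside $H\cup L$, with $r_i(e)\geq a_i\geq l_i$ and $r_j(e)\geq a_j\geq l_j$. By stability, one of them, say $j$, has $r_j(e)=a_j=l_j$. Then $j=\sigma(i)$ and $e=c_i$.
\end{proof}

\begin{definition}
An \textbf{isolated arc} of a state is a list $k_1,\dots,k_s$ of distinct ring members outside $H\cup L$ such that $s$ is odd, $k_{q+1}=\sigma(k_q)$ for $q<s$, and every feasible contract of these agents is among $c_{k_1},\dots,c_{k_{s-1}}$.
\end{definition}

\begin{proposition}
\label{p:arc}
A given list remains an isolated arc for at most $M$ consecutive rounds in expectation.
\end{proposition}
\begin{proof}
Let $\Psi=\sum_{q=1}^s(-1)^{q+1}a_{k_q}/p_{k_q}$. While the list is an isolated arc, $a_{k_q}\geq l_{k_q}\geq1$. By (\ref{e:net}), the expected change of $\Psi$ in a round is then
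\[
\sum_{q=1}^s(-1)^{q+1}(f_{k_q}-1)=-1,
\]
because each feasible contract is counted once with each sign and $s$ is odd. The values of $\Psi$ lie in an interval of length $M$. If $\tau$ is the first time at which the list is no longer an isolated arc, then $\mathbb{E}[\min(\tau,t)]\leq M$ for all $t$. Hence, $\mathbb{E}[\tau]\leq M$.
\end{proof}

\begin{proposition}
\label{p:exit}
Suppose that a state is quiet for a stable partition $\sigma$ and lies in the box of no stable partition. Then a non-quiet state is reached within $M$ expected rounds.
\end{proposition}
\begin{proof}
By Proposition~\ref{p:arc}, it suffices to find a list that is an isolated arc for as long as the state stays quiet.

First, suppose that some ring meets $H\cup L$. Since $\sigma(H)=L$, this ring has equally many high and low members. An odd number of its members thus lie outside $H\cup L$, and some maximal consecutive stretch of them has odd length. By Proposition~\ref{p:quiet}, this stretch is an isolated arc throughout the quiet run.

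Second, suppose that no ring meets $H\cup L$. Since $\sigma(H)=L$ and $H\cap L=\emptyset$, the set $H\cup L$ is a union of pairs of $\sigma$. Replace these pairs by the signed contracts between $H$ and $L$. The result is a partition whose lower vector $\mathbf{l}'$ equals $\mathbf{l}$ on the rings and $\mathbf{a}$ elsewhere. Its box contains $\mathbf{a}$, so it is not stable. Let $e$, between $j$ and $k$, block $\mathbf{l}'$.

The contract $e$ does not block $\mathbf{l}$, and $l'_i\geq l_i$ outside $L$. We may therefore assume that $j\in L$, so $r_j(e)>a_j$. Throughout the quiet run, $a_j$ is constant and $U_j=0$, which forces
\[
a_k>r_k(e)>l'_k.
\]
Thus, $k$ is a ring member and $a_k>l_k$ throughout the run. By Proposition~\ref{p:quiet}, $c_{\sigma^{-1}(k)}$ stays infeasible. The whole ring, listed from $k$, is then an isolated arc throughout the run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
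Fix a stable partition, which exists by Proposition~\ref{p:tan}. By Propositions~\ref{p:count} and~\ref{p:walk}, the expected number of non-quiet rounds is at most $T$. The expected number of maximal quiet runs is hence at most $T+1$. By Proposition~\ref{p:exit} and the strong Markov property, each run that begins outside the boxes of all stable partitions has conditional expected length at most $M$. This gives the bound $T+(T+1)M$.

Now let $\sigma$ be a stable partition whose box has been entered. Inside this box, there are no inward moves. By Proposition~\ref{p:count}, there are no outward moves either. The state thus stays in the box and stays quiet, and only ring members move.

Let $k$ be a ring member. While $a_k>l_k$, its ring listed from $k$ is an isolated arc. By Proposition~\ref{p:arc}, $a_k=l_k$ infinitely often with probability one, and the same holds for $\sigma(k)$. If $k$ stopped moving, it would stay at $l_k<h_k$. The contract $c_k$ would then give it a raising move whenever $a_{\sigma(k)}=l_{\sigma(k)}$, and each such move is made with probability $p_k$. By the conditional Borel--Cantelli lemma, $k$ stops moving with probability zero.
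\end{proof}

\subsection{Capacities and Transfers}
One aspiration per agent also suffices when agent $i$ may hold up to $b_i$ contracts, where $1\leq b_i\leq d_i$. Call $i$ \textbf{full} if it holds $b_i$ contracts. A set $\mu\subseteq E$ that respects the capacities is a \textbf{stable $b$-matching} if every $e\notin\mu$ has a full party that ranks $e$ below all its contracts in $\mu$. This model includes college admissions \cite{GS}.

In the \textbf{polling rule}, the activated agent asks about all its contracts and so learns $f_i$. It raises $a_i$ by one with probability $U_i/d_i$ and lowers it by one with probability $D_i/d_i$, where now
\[
U_i=(f_i-b_i)^+,\qquad D_i=(b_i-f_i)^+\,\mathbf{1}[a_i>0].
\]

\begin{thm}
\label{t3}
Suppose that a stable $b$-matching exists and that in each round, independently of the past, the activated agent is $i$ and its poll is completed with probability $d_ip_i>0$. From any initial state, the polling rule is absorbed within $T$ expected rounds at a state whose feasible contracts form a stable $b$-matching.
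\end{thm}
\begin{proof}
In a state with no moves, $f_i\leq b_i$ for all $i$, with equality if $a_i>0$. An infeasible contract $e$ has a party with $a_i>r_i(e)$. This party is full and ranks all its feasible contracts above $e$. Hence, the feasible contracts form a stable $b$-matching.

Fix a stable $b$-matching $\mu$. Let $x_i$ be the lowest rank that $i$ holds in $\mu$ if $i$ is full, and $0$ otherwise. The contracts feasible at $\mathbf{x}$ are exactly those of $\mu$. Thus, $f_i(\mathbf{x})\leq b_i$, with equality if $x_i>0$. Take $l_i=h_i=x_i$ and let $g_i=f_i(\mathbf{a})-f_i(\mathbf{x})$. The number of outward moves of $i$ minus its number of inward moves is at most
\[
g_i\ \text{ if }a_i>x_i,\quad -g_i\ \text{ if }a_i<x_i,\quad |g_i|\ \text{ if }a_i=x_i.
\]

Expand these bounds over contracts, using the triangle inequality for $|g_i|$. Only contracts feasible at exactly one of $\mathbf{a}$ and $\mathbf{x}$ contribute, and each contributes at most $1$ at each party. A contract feasible only at $\mathbf{a}$ has a party with $a_i<x_i$, where it contributes $-1$. A contract feasible only at $\mathbf{x}$ has a party with $a_i>x_i$, where it also contributes $-1$. The total is therefore at most zero. Every move is inward or outward, so Proposition~\ref{p:walk} completes the proof.
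\end{proof}

We next return to one contract per agent and allow transfers. Let each pair that can cooperate have a set $V_{ij}\subseteq[0,1]^2$ of attainable payoffs, and let a lone agent receive $0$. An \textbf{outcome} pairs some agents and selects a point of $V_{ij}$ for each pair. It is \textbf{$\varepsilon$-stable} if no pair can give both members at least $\varepsilon$ more. It has \textbf{margin $\varepsilon$} if, for any two agents not paired together, every point of $V_{ij}$ gives one of them at least $\varepsilon$ less than the outcome does.

For $0<\varepsilon\leq1$, build a matching game as follows. The contracts of a pair are the coordinatewise maximal elements of
\[
\{(\lfloor u_i/\varepsilon\rfloor,\lfloor u_j/\varepsilon\rfloor):(u_i,u_j)\in V_{ij}\},
\]
each implemented by a point of $V_{ij}$ that produces it. Each agent ranks its contracts by its own coordinate and breaks ties arbitrarily.

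\begin{corollary}
Suppose that the market is two-sided or has an outcome with margin $\varepsilon$. In the uniform case, the Pair Proposal algorithm on this matching game stops at an $\varepsilon$-stable outcome within $O(n^6\varepsilon^{-3}/(1-\lambda))$ expected rounds.
\end{corollary}
\begin{proof}
A pair has at most $1/\varepsilon+1$ contracts, so $m=O(n^2/\varepsilon)$. A point that gives two agents at least $\varepsilon$ more increases both rounded payoffs and thus yields a blocking contract. Hence, stable matchings give $\varepsilon$-stable outcomes. By Theorem~\ref{t1}, it remains to show that a stable matching exists.

In a two-sided market, deferred acceptance \cite{GS}, run over contracts, provides one. Given an outcome with margin $\varepsilon$, choose for each of its pairs a contract that weakly dominates their rounded payoffs. Any other contract of the same pair is worse for one party by maximality. Any contract of another pair is worse for one party by the margin.
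\end{proof}

\section{ILLUSTRATIVE EXAMPLES}
Both examples use the uniform case.

\subsection{A Cycle}
Place $n=m\geq3$ agents on a cycle. Agent $i$ gives rank $2$ to its contract with $i+1$ and rank $1$ to its contract with $i-1$. In a state in $\{1,2\}^n$, the contract between $i$ and $i+1$ is feasible exactly when $a_{i+1}=1$. Agent $i$ therefore has one move if $a_i=a_{i+1}$ and none otherwise, and the move switches $a_i$ between $1$ and $2$. For odd $n$, the cycle is a ring and the motion never stops.

\begin{proposition}
For even $m\geq4$, the cycle has an initial state from which absorption takes $m^2/4$ expected aspiration changes and $m^3/(4(1-\lambda))$ expected rounds.
\end{proposition}
\begin{proof}
Color each agent by whether its aspiration agrees with $(1,2,1,2,\dots)$. Agent $i$ has a move exactly when its color differs from that of $i+1$, and the move changes its color. Start with two single-colored arcs of length $m/2$. Until one color disappears, there are exactly two moves, one in favor of each color. The size of a color class is thus a simple symmetric random walk on $\{0,\dots,m\}$ started at $m/2$. It is absorbed after $m^2/4$ expected steps, and each step takes $m/(1-\lambda)$ expected rounds.
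\end{proof}

Hence, both bounds of Theorem~\ref{t1} have the right order in $m$ for this algorithm.

\subsection{Conceding After Every Failure}
Consider the rule of \cite{HS} carried over to ranks without our change. A proposal of $e$ by $i$ to $j$ succeeds if $r_i(e)>a_i$ and $r_j(e)\geq a_j$. The two agents are then matched, their other partners become free, and $a_i$ rises by one. After any other proposal, a free proposer with $a_i>0$ lowers $a_i$ by one.

\begin{proposition}
There are simple two-sided games with $n$ agents, and initial states, for which this rule needs $2^{\Omega(n)}$ expected rounds to be absorbed.
\end{proposition}
\begin{proof}
Take two central agents on each side and $k$ further couples, so $n=2k+4$. The members of each couple rank each other first and start matched, with their highest aspirations. Each central agent has two central contracts, ranked $k+1$ and $k+2$, and $k$ lower contracts with the members of the couples on the opposite side. Central aspirations start at $0$.

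The couples never change, so proposals of lower contracts always fail. While all central aspirations are at most $k$, all eight central proposals succeed and the state is not absorbing.

Cut the sequence of delivered proposals into blocks, starting a new block at every odd-numbered central proposal. Fix a central agent $i$. With probability $1/8$, the first central proposal of a block joins $i$ to some $j$, and the second concerns the other central contract of $j$. This frees $i$. With further probability $(k/(k+8))^k\geq e^{-8}$, agent $i$ then makes $k$ lower proposals before the block ends. These events are independent across blocks. Until some central aspiration exceeds $k$, each of them resets $a_i$ to $0$.

An aspiration rises by at most two per block. Reaching $k+1$ thus requires $\lfloor k/2\rfloor$ consecutive blocks without a reset. The probability that this happens to some central agent within $B$ blocks is at most $4B(1-e^{-8}/8)^{\lfloor k/2\rfloor}$, which proves the claim.
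\end{proof}

\section{CONCLUSION}
We gave aspiration dynamics for games of pairs with strict preferences. Under uniform sampling, they reach a stable matching in expected polynomial time from any state whenever one exists. In simple games without one, they find a stable partition in expected polynomial time. Each agent updates one integer using yes-or-no answers, and a lost exchange costs only that round.

The analysis requires each agent to complete proposals of all its contracts at the same rate. It does not cover unknown loss rates that vary across an agent's links, or answers that arrive after the state has changed. Whether polynomial time survives in those settings remains open.

\end{document}
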